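# Bayesian Networks and the Limits of Payoff Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spiegler (2016) showed that when two decision makers fit different incomplete causal graphs to the same data, neither outperforms the other in all decision problems. I ask how far this result can be strengthened. Suppose decision makers choose among bets on $n\ge3$ exogenous variables, with payoffs in $[-1,1]$, and may abstain. For almost every objective distribution, every ranking of the equivalence classes of incomplete graphs is the payoff ranking in some decision problem. The main result determines how large the losses can be. For a fixed $s\in(0,1)$, the number of bits per variable needed for one distribution to support *every* assignment of losses in $(0,s]$ to these classes is $(1+o(1))\,n\,[1-H_2(\frac{1+s}{2})]$, where $H_2$ is binary entropy. I prove the lower bound and construct distributions that attain it. Binary variables suffice if we exclude graphs in which one node is a child of all the others. Finally, with large finite variables and an action that affects them, any such assignment can be made to hold in all personal equilibria.

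## 1 Introduction

Does a decision maker (DM) gain from having a more detailed causal model? In the framework of Spiegler (2016), a causal model is a directed acyclic graph (DAG) $R$ over variables $y_1,\dots,y_n$. A DM who holds this model turns the objective distribution $p$ into the belief

$$p_R(y)=\prod_{i=1}^n p(y_i\mid y_{R(i)}), \tag{1}$$

where $R(i)$ is the set of parents of $i$. A complete DAG gives correct beliefs, and adding a link always weakly improves the Kullback–Leibler fit.

Payoffs are another matter. Spiegler's Proposition 10 says that no incomplete DAG dominates another. However, it compares two DAGs at a time, and it chooses both the distribution and the payoffs to suit the pair. It does not say whether the payoffs of different DAGs in the *same* problem are related, or whether the reversals are large. This paper takes up both questions.

*An example: Insuring the ledgers*

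Three firms keep ledgers $y_1,y_2,y_3$. Every two firms have one transaction, which both record without error. The three transactions are independent fair bits. Consider four DMs with increasingly detailed models: the empty DAG, the single link $1\to2$, the chain $1\to2\to3$, and a complete DAG. By (1), each believes that two linked ledgers agree, and that two unlinked ledgers disagree with probability $\frac12$.

Each DM may buy at most one insurance policy, which pays $1$ if a specified pair of ledgers disagree. The premiums for the pairs $12$, $23$ and $13$ are $0.1$, $0.2$ and $0.3$. A DM buys the cheapest policy that he thinks might pay. Since no policy ever pays, the four DMs lose $0.1$, $0.2$, $0.3$ and $0$. Every added link reflects a real correlation, and every link but the last is harmful.

The paper's contributions extend this example in three directions. In the first two, as in Spiegler's proposition, the action does not affect the variables.

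*Arbitrary rankings*

For almost every $p$, any ranking of the incomplete DAGs that treats equivalent DAGs alike is realized in one decision problem (Proposition 1). The losses in that construction may be tiny. But for a suitable $p$ over binary variables, arbitrary losses up to any $s<1$ can be assigned to all DAGs in which no node has $n-1$ parents (Proposition 2).

*A sharp limit on the stakes*

Once all incomplete DAGs are included, a restriction appears. Define

$$\psi(s)=\tfrac{1+s}{2}\ln(1+s)+\tfrac{1-s}{2}\ln(1-s).$$

Suppose each variable takes $k$ values and bets pay in $[-1,1]$. If $\ln k<(n-1)\psi(s)$, it is impossible even to make every incomplete DAG lose $s$ (Proposition 3). For fixed $s<1$, once $\ln k$ exceeds this threshold by a term of order $\sqrt{n\ln n}$, one distribution supports every profile of losses in $(0,s]$ (Proposition 4 and Corollary 1). This is the main result. The difficult step is to control the beliefs of all DAGs at once, including those that put most of their weight on objectively rare states.

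*Equilibrium effects*

When the action affects the variables, beliefs depend on the DM's own behavior. This feedback imposes no discipline if the variables may take many values: any profile of losses in $(0,s]$ can be made to hold in every personal equilibrium (Proposition 5). Section 5 also discusses related work and the sources of the techniques.

## 2 The Modeling Framework

Let $N=\{1,\dots,n\}$ with $n\ge3$, and let $Y=Y_1\times\dots\times Y_n$ be finite, with $|Y_i|\ge2$. Objective distributions have full support. Until Section 5, the action is an isolated node and is omitted from the graphs.

### 2.1 Beliefs

Let $m(R)$ be the number of pairs of nodes that $R$ leaves unlinked. The DAG is *incomplete* if $m(R)\ge1$. Two DAGs are *equivalent*, written $R\sim Q$, if $p_R=p_Q$ for all $p$. This holds if and only if they have the same skeleton and the same v-structure (Verma and Pearl (1991); see Spiegler (2016, Proposition 1)).

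Let $\mathcal T$ consist of all two-element and three-element subsets of $N$, and put $t=|\mathcal T|\le n^3/6$. Say that $R$ *covers* $T$ *at* $i\in T$ if $T\setminus\{i\}\subseteq R(i)$. By acyclicity there is at most one such $i$. Let $c(R)\subseteq\mathcal T$ be the collection of covered sets.

The covered pairs form the skeleton. A triple is covered exactly when it contains three links, or two links that form a v-structure. Hence

$$R\sim Q\iff c(R)=c(Q),$$

and $R$ is complete if and only if $c(R)=\mathcal T$. This encoding is the characteristic imset of Studený, Hemmecke and Lindner (2010), restricted to pairs and triples.

### 2.2 Decisions

A *bet* is a function $b:Y\to[-1,1]$. A *menu* is a finite set of bets that includes the zero bet. A DM with DAG $R$ chooses from the menu to maximize $E_{p_R}b$. His *loss* is $-E_pb$.

**Definition 1** *A **loss profile** is a positive function $f$ on incomplete DAGs that is constant on equivalence classes. The distribution $p$ **supports** $f$ if there is a menu such that:*

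*(i) the zero bet is the unique optimum under $p$;*

*(ii) every incomplete $R$ has a unique optimal bet, and its loss is $f(R)$.*

*It supports $f$ **on a family** $\mathcal S$ of DAGs if (ii) is required only for $R\in\mathcal S$.*

By (i), $f(R)$ is the shortfall relative to rational expectations.

**Lemma 1** *Let $\mathcal S$ be a family of incomplete DAGs and $f$ a loss profile. Suppose that each $R\in\mathcal S$ has a bet $b_R$ such that $E_{p_R}b_R>0$, $E_pb_R\le-f(R)$, and $E_{p_Q}b_R<0$ for all $Q\in\mathcal S$ with $Q\not\sim R$. Then $p$ supports $f$ on $\mathcal S$.*

**Proof.** Take one representative of each class and multiply its bet by $f(R)/|E_pb_R|\in(0,1]$. Add the zero bet. Each DM in $\mathcal S$ finds exactly one of these bets profitable. ∎

The following identity will be used twice to build such bets. Let $(\xi_T)_{T\in\mathcal T}$ be $\pm1$-valued random variables, let $\theta_T\in(0,1)$, and put

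$$\sigma_R=\sum_{T\in c(R)}(\xi_T-\theta_T)-\sum_{T\notin c(R)}\xi_T .$$

Then $|\sigma_R|\le2t$. Under any distribution with $E\xi_T=\theta_T\mathbf 1[T\in c(Q)]$ for all $T$,

$$E\sigma_R=-\sum_{T\in c(R)\triangle c(Q)}\theta_T. \tag{2}$$

## 3 Illustrations

Proofs of all remaining results appear in the appendices.

### 3.1 Generic Distributions

**Proposition 1** *Fix $Y$. For Lebesgue-almost every $p$ there is $s>0$ such that $p$ supports every loss profile with values in $(0,s]$.*

Thus, knowing a generic objective distribution places no ordinal restriction on the performance of incomplete DAGs. Payoffs can strictly decrease with every added link until the graph is complete. They can also depend only on whether the number of links is even.

The reason is that non-equivalent DAGs generically err in different directions. Bets that are objectively fair can therefore sort them. We may then charge an arbitrary small fee for each bet.

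### 3.2 Large Losses with Binary Variables

Let $\mathcal S_n$ be the family of DAGs in which no node has $n-1$ parents. It omits a fraction of at most $n2^{1-n}$ of all DAGs. Indeed, if $a_n$ counts the DAGs on $n$ nodes, then $na_{n-1}$ are omitted, while $a_n\ge2^{n-1}a_{n-1}$.

**Proposition 2** *For every $s\in(0,1)$, some distribution on $\{-1,1\}^n$ supports, on $\mathcal S_n$, every loss profile with values in $(0,s]$.*

In this construction the product of all $n$ variables is almost always $1$. No DAG in $\mathcal S_n$ can detect this regularity, and betting against it creates a large loss. Very weak correlations among pairs and triples determine which DM takes which bet.

## 4 General Analysis

Now let every variable take $k$ values, and consider all incomplete DAGs. The function $\psi$ is increasing and convex on $[0,1]$, with $\psi(1)=\ln2$. Its expansion $\psi(s)=\sum_{j\ge1}s^{2j}/(2j(2j-1))$ gives $s^2/2\le\psi(s)\le s^2$.

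### 4.1 A Lower Bound

**Proposition 3** *Fix $p$ and $1\le m\le\binom n2$. There is a DAG with $m$ missing links such that, in every menu, any positive loss $L$ that it incurs satisfies*

$$\psi(L)\le\frac{2m\ln k}{n}.$$

*For $m=1$, the right-hand side can be replaced by $\ln k/(n-1)$. In particular, making every incomplete DAG lose at least $s$ requires $\ln k\ge(n-1)\psi(s)$.*

A variable carries at most $\ln k$ units of information, so its $n-1$ potential causes cannot each add much to the preceding ones. The bound also applies to regret in any problem with payoffs in $[0,1]$, because the difference between two actions is then a bet.

### 4.2 A Matching Construction

Let $J_m(\theta)=E\,\mathrm{sgn}(\xi_1+\dots+\xi_m)$, where the $\xi_j$ are independent signs with mean $\theta$ and $\mathrm{sgn}(0)=0$. Appendix A verifies that

$$J_m(\theta)\ge\theta,\qquad J_m(\theta)\ge\tfrac13\min\{1,\theta\sqrt m\}. \tag{3}$$

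**Proposition 4** *There is an absolute constant $C$ with the following property. If $\theta\in[1/n,1)$ and*

$$\ln k\ge(n-1)\psi(\theta)+C\big(\theta\sqrt{n\ln n}+\ln n\big), \tag{4}$$

*then some distribution on $\{1,\dots,k\}^n$ supports every loss profile that satisfies*

$$f(R)\le(1-1/n)\,J_{m(R)}(\theta)\quad\text{for all incomplete }R.$$

Let $s(n,k)$ be the supremum of the $s$ for which some $p$ on $\{1,\dots,k\}^n$ supports all profiles with values in $(0,s]$.

**Corollary 1**

*(i) Fix $s\in(0,1)$. As $n\to\infty$, the least $k$ for which some $p$ supports all profiles with values in $(0,s]$ satisfies*

$$\ln k=n\psi(s)+O(\sqrt{n\ln n}).$$

*(ii) If $n\to\infty$ and $\ln k/\ln n\to\infty$, then*

$$s(n,k)=(1+o(1))\;\psi^{-1}\Big(\min\Big\{\ln2,\frac{\ln k}{n-1}\Big\}\Big).$$

*(iii) Put $e(m)=\min\{1,\sqrt{m\ln k/n}\}$. There is an absolute constant $C_0$ such that, for $k\ge n^{C_0}$, some $p$ supports every profile with $f(R)\le e(m(R))/9$. Conversely, for every $p$ and $m$, some DAG with $m$ missing links never loses more than $2e(m)$.*

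Since $\psi(s)/\ln2=1-H_2(\frac{1+s}2)$, part (i) is the formula in the abstract. Part (iii) identifies a sense in which links are valuable. Having fewer missing links lowers the loss that can be imposed on all DAGs with that many links. Below a constant fraction of this ceiling, losses can be arbitrary.

The construction starts from a noisy version of the ledgers, in which every pair and every triple of variables has its own record. This requires order $n^2$ bits per variable. I then retain only $k$ randomly drawn values of each variable. Appendix B shows that under (4), this barely changes any DAG's evaluation of the relevant bets.

## 5 Variations and Relation to Other Work

*Actions that affect the variables*

Add a node $0$ for the action $a$, and consider DAGs on $N\cup\{0\}$ in which $0$ has no parents. A decision problem now consists of a finite action set, a mapping $p(y\mid a)$ and payoffs $u(a,y)$. The belief $p_R(y\mid a)$ may depend on the long-run action frequencies.

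A full-support action distribution is an *$\varepsilon$-perturbed equilibrium* if only subjective best replies receive probability above $\varepsilon$. A *personal equilibrium* is a limit of such distributions as $\varepsilon\to0$. One always exists (Spiegler (2016, Proposition 2)).

**Proposition 5** *Fix $s\in(0,1)$. There are finite action and variable sets, and a mapping $p(y\mid a)$, with the following property. For every loss profile $f$ on these DAGs with values in $(0,s]$, there are payoffs in $[-1,1]$ such that the optimal objective payoff is $0$, and every personal equilibrium of every incomplete $R$ has objective payoff $-f(R)$.*

The proof shows that every best reply earns $-f(R)$, whatever the full-support action frequencies. The conclusion therefore also holds when DMs with different DAGs contribute to a common database.

*Payoff comparisons*

The closest result is Spiegler (2016, Section 4.3), which also contains an example of a harmful link. Eyster and Piccione (2013) make a related observation about coarse theories in asset markets. Ellis and Spiegler (2026) show that longer chains of inference need not make beliefs more accurate. Frick, Iijima and Ishii (2024) study welfare comparisons of learning biases.

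Worst-case analyses include Eliaz, Spiegler and Weiss (2021) on false correlations and Spiegler (2023) on welfare losses from faulty causal inference. Ambuehl, Bhui and Thysen (2026) survey the field. I know of no earlier result on the jointly attainable payoffs of all DAGs. In spirit, Proposition 1 resembles Saari's (1989) results on voting paradoxes.

*Techniques*

Sorting beliefs by side bets goes back at least to Crémer and McLean (1988). Proposition 1 uses a recentered spherical scoring rule and a genericity argument like that of Meek (1995). The entropy averaging in Proposition 3 is standard; see Han (1978) and Raghavendra and Tan (2012). Giving each pair its own random source is the pairwise independent network model of Nitinawarat et al. (2010).

The random reduction in Appendix B adapts soft covering (Wyner (1975), Han and Verdú (1993)), with the strong concentration emphasized by Cuff (2016). The added difficulty here is that (1) divides by marginals of the reduced distribution, at states that may be rare under that distribution.

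## 6 Concluding Remarks

Spiegler's pairwise result extends to arbitrary rankings of all classes of incomplete DAGs in one problem. What limits the extension is the size of the losses, and Corollary 1 locates that limit.

Two qualifications apply. First, the menus are designed for the purpose and contain one bet per equivalence class. The results do not rule out useful rankings within particular applications. Second, the sharp formula for $s(n,k)$ needs $k$ to grow faster than any power of $n$. For binary variables, Propositions 1 and 3 give only $0<s(n,2)\le\sqrt{2\ln2/(n-1)}$. I do not know the true order in that case. By Proposition 2, the obstruction disappears once DAGs outside $\mathcal S_n$ are set aside.

## Appendix A: Proofs

**Lemma 2** *Let $\mu$ be uniform on $Y$. Let $\chi_i$ be a nonzero function of $y_i$ with $\mu$-mean zero, and put $\chi_T=\prod_{i\in T}\chi_i$. If $p^\varepsilon=\mu\,(1+\varepsilon\sum_{T\in\mathcal T}\chi_T)$, then as $\varepsilon\to0$,*

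$$p^\varepsilon_R=\mu\Big(1+\varepsilon\sum_{T\in c(R)}\chi_T+O(\varepsilon^2)\Big).$$

**Proof.** The marginal on $S$ has density $1+\varepsilon\sum_{T\subseteq S}\chi_T$ relative to the uniform distribution. Divide the density for $R(i)\cup\{i\}$ by the density for $R(i)$. The first-order terms that remain are the sets covered at $i$. Multiply over $i$. ∎

**Proposition 1**

Let $R\not\sim Q$ be incomplete. By Lemma 2,

$$(p^\varepsilon_R-p^\varepsilon)/\varepsilon\to-\mu\sum_{T\notin c(R)}\chi_T,$$

and likewise for $Q$. The $\chi_T$ are nonzero and orthogonal, and distinct nonzero zero-one vectors are never proportional. So the two limits are linearly independent.

Consequently, some $2\times2$ minor of the matrix with columns $p_R-p$ and $p_Q-p$ is a nonzero rational function on the simplex. It vanishes only on a null set. Outside finitely many null sets, the Euclidean unit vectors $v_R=(p_R-p)/\|p_R-p\|$ are therefore well defined, and they differ across classes.

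Offer the zero bet and, for each class, the bet

$$b_R=\tfrac14(v_R-E_pv_R)-f(R).$$

It lies in $[-1,1]$ when $f\le\frac12$, and $E_pb_R=-f(R)$. For incomplete $Q$,

$$E_{p_Q}b_R=\tfrac14\|p_Q-p\|\,\langle v_Q,v_R\rangle-f(R).$$

The first term has a positive maximum, attained only when $R\sim Q$. There are finitely many classes, so the optimum is unchanged if all fees are at most some $s>0$. ∎

**Proposition 2**

Choose $\gamma\in(0,1)$ with $(1-\gamma)^2>s$. Take $\chi_i=y_i$ and

$$p=p^\varepsilon+(1-\gamma)\mu\chi_N,$$

which has full support for small $\varepsilon$. The distributions $p$ and $p^\varepsilon$ have the same marginals on proper subsets of $N$. Hence $p_Q=p_Q^\varepsilon$ for $Q\in\mathcal S_n$. Since $N\notin c(Q)$, Lemma 2 gives

$$E_{p_Q}\chi_N=O(\varepsilon^2),\qquad E_{p_Q}\chi_T=\varepsilon\mathbf 1[T\in c(Q)]+O(\varepsilon^2).$$

Define $\sigma_R$ with $\xi_T=\chi_T$ and $\theta_T=\varepsilon$, and let

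$$b_R=-(1-\gamma)\chi_N+\frac{\gamma}{3t}\Big(\sigma_R+\frac\varepsilon2\Big)\in[-1,1].$$

By (2), its value to $R$ is $\gamma\varepsilon/(6t)+O(\varepsilon^2)$. Its value to any non-equivalent $Q\in\mathcal S_n$ is at most $-\gamma\varepsilon/(6t)+O(\varepsilon^2)$. Finally, $E_pb_R=-(1-\gamma)^2+O(\varepsilon)$. For small $\varepsilon$, Lemma 1 applies to every $f\le s$. ∎

**Proposition 3**

Suppose $R$ chooses $b$ and loses $L>0$. Then $E_{p_R}b\ge0$. Given $y$, toss a coin that lands heads with probability $(1-b(y))/2$. Heads has probability $(1+L)/2$ under $p$, and at most $\frac12$ under $p_R$. By the data-processing inequality,

$$\psi(L)\le \mathrm{KL}(p\,\|\,p_R)=\sum_iH(y_i\mid y_{R(i)})-H(y).$$

It remains to find a DAG with small divergence.

Order the nodes uniformly at random. Let $h_d$ be the average of $H(y_i\mid y_S)$ over all $i\notin S$ with $|S|=d$. The differences $\Delta_d=h_{d-1}-h_d$, for $1\le d\le n-1$, are nonnegative and sum to at most $\ln k$. Give the node in position $j+1$ the first $d_j\le j$ nodes as parents. By the chain rule, the expected divergence is $\sum_{j=1}^{n-1}(h_{d_j}-h_j)$.

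Start from $d_j=j$ and delete links in rounds $r=1,\dots,n-1$. Round $r$ lowers each $d_j$ with $j\ge r$ by one. Its $n-r$ deletions add $\Delta_1,\dots,\Delta_{n-r}$ to the expected divergence. Perform them cheapest first, so that the first $l$ of them cost at most $l\ln k/(n-r)$.

Consider the sequence that lists $1/(n-r)$ exactly $n-r$ times, for $r=1,\dots,n-1$. The first $m$ deletions cost at most $\ln k$ times the sum of its first $m$ terms. The sequence is nondecreasing, starts at $1/(n-1)$, and has mean $2/n$. This gives both bounds in expectation, and hence for some ordering. ∎

**Inequalities (3)**

By pairing each sign vector with its negative, we see that $\mathrm{sgn}(\sum_j\xi_j)$ has the largest expectation among odd functions with values in $[-1,1]$. Comparison with $\xi_1$ gives the first inequality.

If $\theta\sqrt m\le1$, compare with $\sin(\lambda\sum_j\xi_j)$, where $\lambda=1/(2\sqrt m)$. Its expectation is

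$$\mathrm{Im}(\cos\lambda+\mathrm i\theta\sin\lambda)^m\ge(\cos\lambda)^m\sin\alpha,$$

where $\alpha=m\arctan(\theta\tan\lambda)\in[\theta\sqrt m/2,\theta\sqrt m]$. This is at least $\frac78\cdot\frac45\cdot\frac{\theta\sqrt m}2\ge\frac{\theta\sqrt m}3$. Larger values of $\theta$ follow because $J_m$ is increasing. ∎

**Proposition 4**

Let $Z_i$ be the set of sign vectors $z_i=(z_{i,T})_{T\in\mathcal T,\,T\ni i}$, and let $Z=\prod_iZ_i$. Write $\mathbb E$ for the uniform average over $Z$. Put $\theta_T=\theta$ for pairs and $\theta_T=n^{-2}$ for triples. Define

$$\xi_T=\prod_{i\in T}z_{i,T},\qquad w_T=1+\theta_T\xi_T,\qquad D_R=\prod_{T\in c(R)}w_T.$$

Different sets $T$ use disjoint coordinates. So $D_Q$ is a probability density, under which the $\xi_T$ are independent with means $\theta_T\mathbf 1[T\in c(Q)]$.

For incomplete $R$, define

$$g_R=-\Big(1-\frac1n\Big)\,\mathrm{sgn}\Big(\sum_{\text{pairs }T\notin c(R)}\xi_T\Big)+\frac1{3nt}\Big(\sigma_R+\frac1{2n^2}\Big)\in[-1,1].$$

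Under $D_Q$, the sign of the sum has nonnegative mean, since it is odd and increasing. This mean is $0$ if $Q\sim R$, and it is $J_{m(R)}(\theta)$ if $Q$ is complete. Put $\rho=1/(6n^3t)\ge n^{-6}$. Since every $\theta_T\ge n^{-2}$, identity (2) yields

$$\mathbb E[D_Qg_R]\ \begin{cases}=\rho&\text{if }Q\sim R,\\ \le-\rho&\text{if }Q\not\sim R,\\ \le-(1-1/n)J_{m(R)}(\theta)-\rho&\text{if }Q\text{ is complete.}\end{cases}$$

Lemma 3 in Appendix B provides a distribution $p$ on $\{1,\dots,k\}^n$ and a map $\phi$ into $Z$ such that, for all $Q$ and $R$,

$$|E_{p_Q}(g_R\circ\phi)-\mathbb E[D_Qg_R]|\le n^{-7}<\rho.$$

Recall that $p_Q=p$ for complete $Q$. Apply Lemma 1 with $b_R=g_R\circ\phi$. ∎

**Corollary 1**

All the impossibility claims follow from Proposition 3, using $\psi(L)\ge L^2/2$ in (iii). For the constructions, use Proposition 4 and (3).

(i) Take $\theta=s/(1-1/n)$. For large $n$ it lies in $[1/n,1)$, and $\psi(\theta)=\psi(s)+O(1/n)$.

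(ii) Let $\theta^*$ be the stated value of $\psi^{-1}$. Fix $\eta\in(0,1)$ and take $\theta=(1-\eta)\theta^*$, which exceeds $1/n$ for large $n$. By convexity, $(n-1)\psi(\theta)\le(1-\eta)\ln k$. Also,

$$\theta\sqrt{n\ln n}\le\sqrt{3\ln k\,\ln n}=o(\ln k).$$

So (4) eventually holds, and $s(n,k)\ge(1-1/n)(1-\eta)\theta^*$.

(iii) Take $\theta=e(1)/2$. Then $(n-1)\psi(\theta)\le\frac14\ln k$ and $\theta\sqrt{n\ln n}\le\frac12\sqrt{\ln k\,\ln n}$. For large enough $C_0$, both (4) and $\theta\ge1/n$ hold. Finally, $(1-1/n)J_m(\theta)\ge\frac23\cdot\frac13\cdot\frac12\,e(m)$. ∎

**Proposition 5**

Now let $\mathcal T$ consist of the pairs and triples in $N\cup\{0\}$, with $t=|\mathcal T|$. Fix an integer $q>4t^2$ and $0<\eta\le\min\{(1-s)/2,\,1/(2t)\}$.

Each node $i$ has a key $z_{i,T}\in\mathbb Z_q$ for every $T\ni i$. For $i\ge1$, the variable $y_i$ is the vector of these keys. An action is a pair $(r,z_0)$, where $r$ is either "abstain" or an equivalence class of incomplete DAGs. Say that $T$ *fails* if $\sum_{i\in T}z_{i,T}\ne0$. Let

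$$p(y\mid a)=\frac1{|Y|}\prod_{T\in\mathcal T}w_T,\qquad w_T=\eta+(1-\eta)\,q\,\mathbf 1[T\text{ does not fail}].$$

Each $w_T$ averages to one over any one of its keys. Given any action, failures are objectively independent, each with probability $\eta'=\eta(1-1/q)$.

Abstaining pays $0$. For a class $r$, put

$$U_r=\mathcal T\setminus c(r),\qquad v_r=|U_r|/t,\qquad \pi_r=(\eta')^{|U_r|}\le\eta.$$

The action $(r,z_0)$ pays $v_r$ if every set in $U_r$ fails. Otherwise it pays

$$-\frac{f(r)+\pi_rv_r}{1-\pi_r}\in[-1,0).$$

Its objective payoff is exactly $-f(r)$.

Fix an incomplete $R$ and any full-support action distribution. The keys of each $T\not\ni0$ are independent of the action and of all other keys. So the factor of node $i\ge1$ in $p_R(y\mid a)$ has the form

$$|Y_i|^{-1}\,G_i\prod_{T\text{ covered at }i}w_T .$$

Here $G_i=1$ if $0\in R(i)$. Otherwise, $G_i$ depends only on keys $z_{j,T}$ with $j\ne0$ and $0\in T$. Two facts follow.

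(a) Each covered $T$ fails with subjective probability $\eta'$, whatever the action. To see this, draw the variables in a topological order. If $T$ is covered at $i$, the key $z_{i,T}$ enters the factor of $i$ only through $w_T$.

(b) If we average over $z_0$ uniformly, holding $p_R(y\mid a)$ fixed, each uncovered $T$ fails with probability $1-1/q$. Indeed, the joint density does not involve $z_{0,T}$ when $0\in T$, and it involves none of the keys of $T$ when $0\notin T$.

By (b), some action that names the class of $R$ has subjective value at least

$$v_R-\frac{2t}q>v_R-\frac1{2t}\ge\frac1{2t}.$$

By (a), naming a class with $U_r\not\subseteq U_R$ is worth at most $\eta\le1/(2t)$. Naming a class with $U_r\subsetneq U_R$ is worth at most $v_R-1/t$. Abstaining is worth $0$. Thus every best reply names the class of $R$ and objectively earns $-f(R)$. This property passes to limits of perturbed equilibria. ∎

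## Appendix B: Reducing the Number of Values

Use the notation from the proof of Proposition 4. Given maps $\phi_i:\{1,\dots,k\}\to Z_i$, write $\phi(y)=(\phi_i(y_i))_{i\in N}$ and define the full-support distribution

$$p(y)\propto\prod_{T\in\mathcal T}w_T(\phi(y)).$$

**Lemma 3** *Assume (4), with $C$ a sufficiently large absolute constant. Let $\mathcal G$ contain at most $2^{n^2}$ functions from $Z$ to $[-1,1]$. Then the maps $\phi_i$ can be chosen so that, for every DAG $R$ and every $g\in\mathcal G$,*

$$|E_{p_R}(g\circ\phi)-\mathbb E[D_Rg]|\le n^{-7}.$$

There are at most $2^{n^2}$ DAGs, so the family $\{g_R\}$ qualifies.

**Proof.** Draw all the values $\phi_i(y_i)$ independently and uniformly. For $I\subseteq N$, let $\mathbb E_I$ be the uniform average over $z_I$. Let $\hat{\mathbb E}_I$ be the average over the $k^{|I|}$ sampled points $\phi_I(y_I)$. In both, the other coordinates are held fixed. Set

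$$\delta=n^{-13},\qquad\varepsilon=3n\delta,\qquad\Lambda=\ln(1/\delta),$$

$$\ln B=(n-1)\psi(\theta)+1+2\theta\sqrt{n\Lambda}+2\Lambda .$$

For any prescribed absolute constant $C_1\ge1$, a large enough $C$ in (4) ensures

$$k\ge C_1n^3B/\delta^2. \tag{5}$$

*Step 1: A formula for beliefs.* For $S\subseteq N$, put

$$W_S(z_S)=\hat{\mathbb E}_{N\setminus S}\prod_{T\not\subseteq S}w_T,\qquad h_S=\max\{0,\,1-1/W_S\}\in[0,1].$$

These functions depend only on the maps $\phi_i$ with $i\notin S$. Evaluating at $z=\phi(y)$, we have $p(y_S)=k^{-|S|}(W_S/W_\varnothing)\prod_{T\subseteq S}w_T$. Therefore

$$p_R(y)=k^{-n}D_R\prod_{i\in N}\frac{W_{R(i)\cup\{i\}}}{W_{R(i)}}. \tag{6}$$

We will bound the numerators from below everywhere, and the denominators from above on average.

*Step 2: Truncation.* Fix a DAG $R$ and any ordering $\pi$ of $N$, not necessarily a topological one. Let $K_i$ be the product of $w_T$ over those $T\in c(R)$ whose last member under $\pi$ is $i$. Then $D_R=\prod_iK_i$. Each $K_i$ depends only on $z_i$ and earlier coordinates, and $\mathbb E_iK_i=1$. Put $\bar K_i=\min\{K_i,B\}$. I claim that, for all values of the other coordinates,

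$$1-\delta\le\mathbb E_i\bar K_i\le1. \tag{7}$$

It suffices to show that $K_i>B$ has probability at most $\delta$ when $z_i$ has density $K_i$. Under that density, the signs appearing in $K_i$ are independent with means $\theta_T$. The triples contribute at most $1$ to $\ln K_i$. The pairs contribute at most $n-1$ independent copies of $X=\ln(1+\theta\xi)$.

We have $X\le\ln2$ and $EX=\psi(\theta)$. Also $EX^2\le\theta^2$, because $x\ln^2x\le(x-1)^2$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$Ee^{\lambda X}\le\exp(\lambda\psi(\theta)+\lambda^2\theta^2)\qquad\text{for }\lambda\in[0,1].$$

By Markov's inequality, the probability in question is at most

$$\exp\big(-\lambda(2\theta\sqrt{n\Lambda}+2\Lambda)+n\lambda^2\theta^2\big).$$

For $\lambda=\min\{1,\sqrt{\Lambda/(n\theta^2)}\}$, this is at most $e^{-\Lambda}=\delta$. This proves (7).

*Step 3: Sampling.* A *test* consists of a DAG $R$, an ordering $\pi$, a set $I\subseteq N$ and a function $h:Z\to[0,1]$. The function may depend on the maps $\phi_i$ with $i\notin I$. Write $K_I=\prod_{i\in I}K_i$ and $\bar K_I=\prod_{i\in I}\bar K_i$. The test is *passed* if

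$$\big|\hat{\mathbb E}_I[\bar K_Ih]-\mathbb E_I[K_Ih]\big|\le\varepsilon\quad\text{for every }z_{N\setminus I}. \tag{8}$$

I claim that each test fails with probability at most $4n|Z|\exp(-k\delta^2/(3B))$.

List $I$ as $i_1,\dots,i_r$ in the order $\pi$. Define $F_r=h$ and $F_{j-1}=\mathbb E_{i_j}[\bar K_{i_j}F_j]$. These functions take values in $[0,1]$ and do not depend on the maps $\phi_i$ with $i\in I$.

Condition on the remaining maps and fix all coordinates other than $z_{i_j}$. Both $\bar K_{i_j}F_j$ and $\bar K_{i_j}$ take values in $[0,B]$ and have mean at most $1$. Their variances are thus at most $B$. By Bernstein's inequality, each has a sample average within $\delta$ of its mean, except with probability $2\exp(-k\delta^2/(3B))$. A union bound over $j$, the fixed coordinates and the two functions gives the stated probability.

Suppose none of these exceptions occurs. Put

$$V_j=\hat{\mathbb E}_{\{i_1,\dots,i_j\}}[\bar K_{i_1}\cdots\bar K_{i_j}F_j].$$

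Averaging from the last coordinate to the first gives $|V_j-V_{j-1}|\le\delta(1+\delta)^{j-1}\le2\delta$. Hence $V_r=\hat{\mathbb E}_I[\bar K_Ih]$ is within $2n\delta$ of $V_0=\mathbb E_I[\bar K_Ih]$. By (7),

$$0\le\mathbb E_I[(K_I-\bar K_I)h]\le1-(1-\delta)^n\le n\delta. \tag{9}$$

This proves (8).

*Step 4: The tests we need.* For every $S$, fix an ordering $\pi_S$ that lists $S$ first. Let $\bar D_R^S$ denote $\prod_{i\in N}\bar K_i$ for the pair $(R,\pi_S)$. Put

$$\underline D_R=\min_{i\in N}\bar D_R^{R(i)}\le D_R.$$

This function does not depend on $\phi$. By (9), $\mathbb E[D_R-\underline D_R]\le n^2\delta$.

Let $\mathcal G'=\{(1\pm g)/2:g\in\mathcal G\}$. For all $R$, $S$ and $g\in\mathcal G'$, impose the tests

(A) $(R,\ \pi_S,\ N\setminus S,\ 1)$;

(B) $(R,\ \pi_S,\ S,\ h_S)$;

(C) $(R,\ \pi_{R(1)},\ N,\ g\,\underline D_R/\bar D_R^{R(1)})$.

Test (B) is admissible because $h_S$ depends only on maps outside $S$. There are $2^{O(n^2)}$ tests, and $|Z|\le2^{n^3}$. By (5), with $C_1$ large, all are passed with probability greater than $2/3$.

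*Step 5: Normalizing constants.* For $U\subseteq N$, let $M_U=\hat{\mathbb E}_U\prod_{T\subseteq U}w_T$. I claim that with probability at least $1/3$,

$$M_U\le1+\varepsilon\quad\text{for all }U. \tag{10}$$

Expand the product and group its terms by the nodes they involve, as in a Hoeffding decomposition:

$$M_U=1+\sum_{\varnothing\ne V\subseteq U}\hat{\mathbb E}_V\Phi_V,\qquad \Phi_V=\sum_{\mathcal F\subseteq\mathcal T:\ \bigcup\mathcal F=V}\ \prod_{T\in\mathcal F}\theta_T\xi_T .$$

The function $\Phi_V$ has mean zero in each $z_i$ with $i\in V$. So in the second moment of $\hat{\mathbb E}_V\Phi_V$, all terms with $y_V\ne y'_V$ vanish. Since the products of signs are orthonormal,

$$E_\phi(\hat{\mathbb E}_V\Phi_V)^2\le k^{-|V|}\prod_{T\subseteq V}(1+\theta_T^2)\le\Big(\frac{e^{(n-1)\theta^2/2+1}}k\Big)^{|V|}\le\Big(\frac Bk\Big)^{|V|}\le\delta^{2|V|}.$$

Here we used $\theta^2/2\le\psi(\theta)$ and (5). It follows that

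$$E_\phi\sum_{V\ne\varnothing}|\hat{\mathbb E}_V\Phi_V|\le(1+\delta)^n-1\le2n\delta.$$

By Markov's inequality, the sum is at most $\varepsilon=3n\delta$ with probability at least $1/3$. This gives (10).

We can therefore fix maps $\phi$ that pass all the tests and satisfy (10).

*Step 6: The correction factors.* Test (A) for a complete DAG gives

$$W_S\ge1-\varepsilon\quad\text{everywhere, for every }S. \tag{11}$$

Consequently $h_S\le W_S-1+\varepsilon$.

Now take any $R$ and the ordering $\pi_S$. Then $K_S$ is the product of $w_T$ over covered sets $T\subseteq S$. In $\mathbb E_S[K_SW_S]$, every factor $w_T$ with $T\cap S\ne\varnothing$ averages to one over its own coordinates in $S$. Thus $\mathbb E_S[K_SW_S]=M_{N\setminus S}$. By (10), $\mathbb E_S[K_Sh_S]\le2\varepsilon$. Tests (A) and (B) now give

$$\hat{\mathbb E}_N[\bar D_R^Sh_S]=\hat{\mathbb E}_S\big[\bar K_Sh_S\,\hat{\mathbb E}_{N\setminus S}\bar K_{N\setminus S}\big]\le(1+\varepsilon)\,3\varepsilon\le4\varepsilon .$$

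In particular,

$$\hat{\mathbb E}_N[\underline D_R\,h_{R(i)}]\le4\varepsilon\quad\text{for every }i. \tag{12}$$

*Step 7: Conclusion.* We have $1/W_S\ge1-h_S$. So (6) and (11) imply

$$p_R(y)\ge k^{-n}(1-\varepsilon)^n\,\underline D_R\Big(1-\sum_ih_{R(i)}\Big).$$

For $g\in\mathcal G'$, test (C) gives

$$\hat{\mathbb E}_N[\underline D_Rg]\ge\mathbb E[\underline D_Rg]-\varepsilon\ge\mathbb E[D_Rg]-n^2\delta-\varepsilon .$$

Combine these two inequalities with (12) and $0\le g\le1$:

$$E_{p_R}(g\circ\phi)\ge(1-\varepsilon)^n\big(\mathbb E[D_Rg]-n^2\delta-\varepsilon-4n\varepsilon\big)\ge\mathbb E[D_Rg]-6n\varepsilon .$$

Finally, for $g\in\mathcal G$, apply this to both $(1+g)/2$ and $(1-g)/2$. The error is at most $12n\varepsilon=36n^{-11}\le n^{-7}$. ∎
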